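# The number of tests needed to recover causal structures from low-order conditional independences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wienöbst showed that the DAGs faithful to the conditional independences of order at most $k$ are represented by a single CPDAG. His algorithm reads all $\Theta(n^{k+2})$ statements of this order on $n$ variables and takes time $O(n^{k+3})$. We determine how many of these tests are needed. For fixed $k\ge1$ we give a randomized algorithm which always outputs the representation, takes time $O(n^{k+2})$ and performs $O(n^{k+1}+ns^{k+1})$ tests in expectation. Here $s$ is the size of the largest undirected clique of the output, and degrees are unrestricted. We prove that this number of tests is optimal for every $s$. We also determine the deterministic complexity for $s\ge k+4$ up to a factor $O(\sqrt{\log n})$. It is about $n^{k+1}\sqrt{ns}$, so randomization is necessary for the optimal bound.

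## 1 Introduction

Constraint-based algorithms learn a causal structure, modeled as a directed acyclic graph (DAG), by testing conditional independences (CIs). Tests with large conditioning sets are unreliable. It is therefore natural to allow only conditioning sets with at most $k$ variables.

Wienöbst [14] described what can be learned in this setting. The union of all DAGs which explain the CIs up to order $k$ is a CPDAG, called the *representation*. It is computed by his Algorithm 5, later published as LOCI by Wienöbst and Liśkiewicz [16]. This algorithm inspects every statement of order at most $k$. The discussion of [16] asks whether the representation can be obtained from significantly fewer tests.

The difficulty is that many pairs of nodes may have no small separator. A search for separators spends $\Theta(n^k)$ tests on each such pair, and there can be $\Theta(n^2)$ of them.

### 1.1 Main results

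We answer this question. Let $k\ge1$ be fixed and let $s$ be the number of nodes in a largest undirected clique of the representation. All tests have order at most $k$, and our algorithms are not told $s$.

| Setting | Tests which suffice | Tests which are necessary |
|---|---|---|
| Previous algorithms [4, 14, 16] | $O(n^{k+2})$ | |
| Sources known | $O(n^{k+1})$ | $\Omega(n^{k+1})$ |
| Randomized | $O(n^{k+1}+ns^{k+1})$ | $\Omega(n^{k+1}+ns^{k+1})$ |
| Deterministic | $O(n^{k+1}\sqrt{ns})$ | $\Omega\big(n^{k+1}\sqrt{ns/\log(2n/s)}\big)$ for $s\ge k+4$ |

The randomized bound is the main result (Theorems 6.2 and 7.1). It shows that a vanishing fraction of the statements suffices exactly when $s=o(n)$. A full factor $n$ is saved as long as $s=O(n^{k/(k+1)})$, which includes DAGs with quadratically many edges. The running time drops from $O(n^{k+3})$ to $O(n^{k+2})$ regardless of $s$.

The representation determines all CIs up to order $k$. Hence the same tests suffice for every object defined by these CIs. For example, if $k=1$ and $s=O(\sqrt n)$, then $O(n^2)$ tests determine all first-order CIs. Up to a constant factor, this is the cost of testing the marginal independences alone.

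### 1.2 Structure of the paper

Section 2 fixes the notation and Section 3 discusses earlier work. Section 4 introduces labels and twins. In Section 5 we compute the representation when the sources of a faithful DAG are given, and in Section 6 we find such sources. Section 7 contains the lower bounds and Section 8 the remaining questions.

## 2 Preliminaries

### 2.1 Graphical background

All graphs have a vertex set $V$ with $|V|=n$. We write $\mathrm{Pa}$, $\mathrm{An}$ and $\mathrm{De}$ for parents, ancestors and descendants. Every node is its own ancestor and descendant. A *source* has no parents, and a set $A$ is *ancestral* if $\mathrm{An}(A)=A$. The words *first*, *last* and *precedes* refer to a fixed topological sorting.

Two DAGs are Markov equivalent iff their skeletons and v-structures agree. The *CPDAG* of an equivalence class is the union of its members, where two opposite edges form an undirected edge. A *consistent extension* of a partially directed graph is a DAG obtained by orienting its undirected edges without creating a new v-structure.

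A connected DAG without v-structures has a chordal skeleton and exactly one source. Conversely, a connected chordal graph can be oriented into such a DAG with any prescribed source [12].

### 2.2 Separation

We write $x\perp y\mid Z$ if $Z$ d-separates $x$ and $y$. We use the following standard facts.

* **(S1)** $x\not\perp y\mid Z$ iff $x$ and $y$ are joined by an *open walk*, that is, one whose colliders are in $Z$ and whose other nodes are not [9]. Such a walk stays in $\mathrm{An}(\{x,y\}\cup Z)$.
* **(S2)** $x\perp y\mid Z$ iff $Z$ separates $x$ from $y$ in the moral graph of $\mathrm{An}(\{x,y\}\cup Z)$ [5]. In this graph, adjacent nodes and nodes with a common child are joined.
* **(S3)** d-separation satisfies weak union, contraction, intersection and composition. The parents of a node separate it from its other nondescendants [7].
* **(S4)** If $A$ is ancestral, $x,y\in A$ and $x\perp y\mid Z$, then $x\perp y\mid Z\cap A$.

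The last fact follows from (S1): a walk which is open given $Z\cap A$ stays in $A$, so it is open given $Z$.

### 2.3 Definitions for sets of independences

Throughout, $k\ge1$ is fixed, hidden constants depend only on $k$, and $n$ is sufficiently large. A set is *small* if it has at most $k$ elements. A *statement* $(x,y\mid Z)$ consists of a small set $Z$ and an unordered pair of nodes outside $Z$. Its *order* is $|Z|$, and it lies *inside* $W$ if $\{x,y\}\cup Z\subseteq W$.

A *test* asks an oracle whether a statement is an independence. A DAG is *faithful* if its d-separations agree with the oracle on all statements. As in [14], we assume that a faithful DAG exists. The *representation* $G$ is the union of all faithful DAGs, and $s\ge1$ is the size of its largest undirected clique.

For $x\notin Z$, the *boundary* $\mathrm{Bd}_Z(x)$ consists of $x$ and all $y\notin Z$ with $x\not\perp y\mid Z$. Testing a boundary takes fewer than $n$ tests. Let $G_{\rm ep}$ be the graph which contains $a\to b$ iff
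$$\mathrm{Bd}_Z(a)\subseteq\mathrm{Bd}_Z(b)\quad\text{for all small }Z\subseteq V\setminus\{a,b\}.$$
This is the graph which Algorithm 5 of [14] obtains before it applies the Meek rules.

**Theorem 2.1** ([14], Theorems 6.3–6.5 and Corollary 6.1). *The edge maximal faithful DAGs are the consistent extensions of $G_{\rm ep}$. They form a Markov equivalence class whose CPDAG is $G$.*

In particular, different oracles have different representations.

## 3 Previous work

### 3.1 Independences of bounded order

The case $k=0$ was treated by Pearl and Wermuth [8] and by Textor et al. [13]. First-order CIs were used by de Campos and Huete [2], who assume a known topological sorting, and by Wille and Bühlmann [18].

After [14, 16], Kocaoglu [4] introduced a finer graphical summary of the same CIs. His $k$-PC algorithm searches for a small separator of every pair, which takes $O(n^{k+2})$ tests. Lee et al. [6] avoid the exhaustive search by admitting only selected conditioning sets, and accordingly learn a coarser equivalence class. Our algorithms lose no information of order at most $k$.

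### 3.2 Complete conditional independence information

The PC algorithm [11] and the OPPC algorithm [14] need $O(n^{d+2})$ tests for maximal degree $d\ge1$; see also [17]. Shiragur et al. [10] learn a coarsening of the DAG with polynomially many tests. Franquesa Monés et al. [3] learn its CPDAG with $n^{O(s)}$ tests, where $s$ is the undirected clique size of that CPDAG. Both condition on sets of unbounded size, so they do not apply here. We take the parameter $s$ from [3] and from Zhang et al. [20].

Four ingredients below have predecessors. Labels extend the description of marginal dependence by common sources [13]. Discarding descendants of colliders to obtain an ancestral set appears in [3, 10]. Recursive splitting along an independence was used by Xie and Geng [19]. The second part of the proof of Theorem 7.1 deletes an edge from a clique, as in [20].

## 4 Labels and twins

### 4.1 Motivation and definition

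For a fixed set $Z$, a few boundaries determine all others. To describe them, fix a faithful DAG $D$. A directed path, possibly a single node, is *$Z$-free* if none of its nodes, except possibly the last one, lies in $Z$.

**Definition 4.1.** *A* $Z$-root *is a node $r\notin Z$ with $\mathrm{Pa}(r)\subseteq Z$. For $x\in V$, let $R_Z(x)$ be the set of $Z$-roots with a $Z$-free path to $x$. Take the finest partition of the $Z$-roots into* classes *such that each set $R_Z(z)$ with $z\in Z$ lies within one class. The* label *$L_Z(x)$ of $x\notin Z$ is the set of classes which meet $R_Z(x)$.*

Labels are nonempty, since we can follow parents outside $Z$ until we reach a root.

**Definition 4.2.** *Two nodes are* twins *if they are joined by an undirected edge of $G_{\rm ep}$.*

The ends of an undirected edge of $G$ are twins, but the converse fails. For $k=1$, consider the DAG with the paths $a\to b\to d$ and $a\to c\to d$. Its only CI of order at most one is $b\perp c\mid a$. The nodes $a$ and $d$ are twins, yet the third Meek rule gives $a\to d$ in $G$.

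### 4.2 Properties of labels and twins

**Lemma 4.1.** *Let $x,y\notin Z$.*

1. *$y\in\mathrm{Bd}_Z(x)$ iff $L_Z(x)\cap L_Z(y)\ne\emptyset$.*
2. *$\mathrm{Bd}_Z(x)\subseteq\mathrm{Bd}_Z(y)$ iff $L_Z(x)\subseteq L_Z(y)$. Both hold if there is a $Z$-free path from $x$ to $y$.*
3. *If $x$ is a $Z$-root or lies in $\mathrm{An}(Z)$, then $|L_Z(x)|=1$. If $x$ and $y$ have a common child in $Z$, their labels agree.*
4. *If $\mathrm{Pa}(x)=Z$, then $\{x\}$ is a class and $\mathrm{Bd}_Z(x)=\mathrm{De}(x)$.*

*Proof.* Cut an open walk at its colliders. Each segment consists of two $Z$-free paths from a common node outside $Z$, and both can be extended backwards to a common root. Conversely, such segments can be concatenated to an open walk. Thus $y\in\mathrm{Bd}_Z(x)$ iff there is a sequence $x,z_1,\dots,z_m,y$ with $z_i\in Z$ in which consecutive nodes have intersecting sets $R_Z$. This proves 1.

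Every class is the label of each of its roots, so 1 implies the equivalence in 2. The sets $R_Z$ grow along $Z$-free paths, which gives the rest of 2. A node $x\in\mathrm{An}(Z)$ has a $Z$-free path to some $z\in Z$, and then $R_Z(x)\subseteq R_Z(z)$. This gives 3. In 4, no descendant of $x$ lies in $Z$, and both claims follow. □

**Lemma 4.2.** *If $a\to b\notin G_{\rm ep}$, there are a small set $Z\subseteq\mathrm{An}(\{a,b\})\setminus\{a,b\}$ and a root $r\in R_Z(a)$ with $r\perp b\mid Z$.*

*Proof.* For some small $Z$, a root $r\in R_Z(a)$ belongs to a class outside $L_Z(b)$. Then $r\perp b\mid Z$. Intersect $Z$ with $\mathrm{An}(\{a,b\})$. This preserves $r\in R_Z(a)$ and, by (S4), the independence. □

Although twins need not be joined by an undirected edge of $G$, large sets of twins force large undirected cliques.

**Theorem 4.1.** *A set of pairwise twins has at most $s+k$ elements.*

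*Proof.* Let $D$ be edge maximal and let $u_1,\dots,u_q$ be pairwise twins with $q\ge k+2$. By Theorem 2.1 we may number them so that $u_i\to u_j\in D$ for $i<j$. Put $u=u_{k+1}$, $w=u_q$ and $M=\mathrm{De}(u)\cap\mathrm{An}(w)$. Then $|M|\ge q-k$. Use a topological sorting which starts with $\mathrm{An}(w)\setminus M$, followed by $M$. We first show
$$L_Z(m)=L_Z(w)\quad\text{if $m\in M$, $Z$ is small and all nodes of $Z$ precede $m$.}\tag{1}$$

A path from $m$ to $w$ avoids $Z$, so $L_Z(m)\subseteq L_Z(w)$. If $Z\cap M=\emptyset$, a path from $u$ to $m$ avoids $Z$ as well, and $L_Z(w)=L_Z(u)\subseteq L_Z(m)$. Otherwise $Z$ misses some $u_h$ with $h\le k$, and $u_h\in\mathrm{An}(Z)$. Then $L_Z(w)=L_Z(u_h)$ is a singleton. This proves (1).

Next, let $a\in M\cup\mathrm{Pa}(M)$ precede $m\in M$. Suppose that $a\to m\notin D$. Then $a$ and $m$ are nonadjacent in $D$ and hence in $G_{\rm ep}$. Lemma 4.2 gives a set $Z$ preceding $m$ and a root $r\in R_Z(a)$ with $r\perp m\mid Z$. Choose $h\le k+1$ with $u_h\notin Z$. By (1), $L_Z(m)=L_Z(w)=L_Z(u_h)$, so $r\perp u_h\mid Z$.

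Let $A$ be the shortest initial segment of the sorting which contains $a$ and $u_h$, and put $Z'=Z\cap A$. By (S4), $r\perp u_h\mid Z'$. Let $m'=a$ if $a\in M$, and let $m'$ be a child of $a$ in $M$ otherwise. No node of $A$ comes after $m'$, and the last node of $A$ is not in $Z$. Thus $Z'$ precedes $m'$. Now $r\in R_{Z'}(m')$, and (1) gives $L_{Z'}(m')=L_{Z'}(u_h)$. This contradicts $r\perp u_h\mid Z'$.

Hence $M$ is a clique whose nodes have the same parents outside $M$. Reversing all edges within $M$ preserves acyclicity and all v-structures. So $M$ is an undirected clique of $G$, and $q-k\le s$. □

**Corollary 4.1.** *Any $t$ nodes contain at most $t(s+k-1)$ pairs of twins.*

*Proof.* Let $u$ and $u'$ be twins of $w$ which precede $w$. If they were not twins of each other, Lemma 4.2 would give a small $Z\not\ni w$ with $L_Z(u)\ne L_Z(u')$. But both labels equal $L_Z(w)$. Thus $w$ and its preceding twins are pairwise twins, and Theorem 4.1 applies. □

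## 5 Recovering causal structures with known sources

In this section we are given the set $\Sigma$ of sources of some faithful DAG $D$.

### 5.1 Introduction of Algorithm 1

By Lemma 4.2 it suffices to know $\mathrm{Bd}_Z(r)$ for all $Z$-roots $r$. If $r$ is not a source, then $Z$ must contain its parents. Knowing just one parent therefore saves a factor $n$. We find such a parent from the boundaries of the sources, which in turn require only one tested boundary per set $Z$.

For a source $\sigma$ and small sets $Z,Z'$ not containing it, we say that $Z'$ is *behind* $Z$ if $Z'\cap\mathrm{Bd}_Z(\sigma)=\emptyset$.

**Algorithm 1.** *Input:* the oracle and $\Sigma$. *Output:* $G$.

1. Test $\mathrm{Bd}_\emptyset(\sigma)$ for all $\sigma\in\Sigma$.
2. Go through the nonempty small sets $Z$ by increasing size.
   * For each $\sigma\in\Sigma\setminus Z$ such that $z\notin\mathrm{Bd}_{Z\setminus\{z\}}(\sigma)$ for some $z\in Z$, copy this boundary to $\mathrm{Bd}_Z(\sigma)$.
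   * If sources in $\Sigma\setminus Z$ remain, test the boundary of one of them and assign it to all of them.
3. For each $w\notin\Sigma$, choose $\sigma\in\Sigma$ with $w\in\mathrm{Bd}_\emptyset(\sigma)$.
   * If no small set separates $\sigma$ and $w$, put $p(w)=\sigma$.
   * Otherwise go once through their inclusion-minimal small separators. Keep a current one, and replace it whenever the next one is behind it. Let $p(w)$ be any element of the final one.
4. Test $\mathrm{Bd}_Z(w)$ for all $w\notin\Sigma$ and all small $Z$ with $p(w)\in Z$ and $w\notin Z$.
5. Start with the complete graph. For each tested boundary $B=\mathrm{Bd}_Z(u)$, remove all edges $a\to b$ with $a\in B$ and $b\notin B\cup Z$.
6. Output the CPDAG of a consistent extension of the remaining graph.

### 5.2 Proof of correctness

**Lemma 5.1.** *Step 2 computes all boundaries of the sources correctly.*

*Proof.* Let $Z'=Z\setminus\{z\}$ and $\sigma\perp z\mid Z'$. Then $\sigma\perp y\mid Z'$ implies $\sigma\perp y\mid Z$ by composition and weak union. The converse holds by contraction. This justifies the copying.

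Now let $z$ be the last node of $Z$. Every remaining source has a walk to $z$ which is open given $Z\setminus\{z\}$. Stop it at its first visit of $z$. By (S1) it contains no child of $z$, so its last edge points into $z$. Two such walks together form a walk which is open given $Z$. The remaining sources are therefore pairwise dependent given $Z$. As they are $Z$-roots, their labels and boundaries agree. □

**Lemma 5.2.** *If $1\le|\mathrm{Pa}(w)|\le k$, then $p(w)\in\mathrm{Pa}(w)$.*

*Proof.* This is clear if the chosen source $\sigma$ is a parent of $w$. Otherwise $\mathrm{Pa}(w)$ contains a minimal separator $P$ of $\sigma$ and $w$, which is nonempty by the choice of $\sigma$. For every small separator $Z$ and every $p\in P\setminus Z$ we have $\mathrm{Bd}_Z(p)\subseteq\mathrm{Bd}_Z(w)\not\ni\sigma$. So $P$ is behind $Z$, and it becomes the current separator when it is reached.

Suppose that a minimal separator $Z$ is behind $P$. By composition, $\sigma\perp Z\setminus P\mid P$ and $\sigma\perp P\setminus Z\mid Z$. Intersection gives $\sigma\perp P\setminus Z\mid P\cap Z$. Contraction with $\sigma\perp w\mid P$ then gives $\sigma\perp w\mid P\cap Z$. By minimality $Z=P$. Thus $P$ is the final separator. □

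**Theorem 5.1.** *Algorithm 1 computes $G$ with $O(n^{k+1})$ tests in time $O(n^{k+2})$.*

*Proof.* If step 5 removes $a\to b$, then $u\in\mathrm{Bd}_Z(a)\setminus\mathrm{Bd}_Z(b)$, so $a\to b\notin G_{\rm ep}$. Conversely, let $a\to b\notin G_{\rm ep}$ and take $r$ and $Z$ from Lemma 4.2. If $r\notin\Sigma$, step 4 tests $\mathrm{Bd}_Z(r)$ by Lemma 5.2. If $r\in\Sigma$, this set equals a boundary tested for a subset of $Z$. In both cases the edge is removed. So step 5 yields $G_{\rm ep}$, and the output is $G$ by Theorem 2.1.

Steps 1 and 2 test $O(n^k)$ boundaries, step 3 needs no tests, and step 4 tests $O(n\cdot n^{k-1})$ boundaries. Steps 1–4 take time $O(n^{k+1})$, and step 5 takes time $O(n^2)$ per boundary. A consistent extension [15] and its CPDAG [1] can be computed in time $O(n^3)$. □

## 6 Recovering causal structures in general

It remains to find the sources of some faithful DAG.

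### 6.1 Introduction of Algorithm 2

The algorithm maintains a collection of node sets called *pieces*. When it finds an independence $x\perp y\mid Z$ inside a piece $W$, it *splits* $W$ as follows.

* Extend $x_1=x$, $x_2=y$ greedily to a maximal set $x_1,\dots,x_m$ of nodes of $W\setminus Z$ which are pairwise independent given $Z$. To do so, test the boundaries $\mathrm{Bd}_Z(x_i)$ on all of $V$.
* *Mark* every node of $V$ which lies in at least two of these boundaries.
* Let $X_i$ consist of the nodes of $W$ which lie only in the $i$-th boundary. Replace $W$ by the pieces $Z\cup X_1,\dots,Z\cup X_m$. The other nodes of $W$ are *dropped*.

List all statements by increasing order, and lexicographically within each order. Each piece has a *pointer* which runs through the statements inside it. New pieces continue from the position of the old pointer. A piece is *finished* when its pointer has passed all its statements.

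**Algorithm 2.** *Input:* the oracle. *Output:* $G$.

1. Start with the single piece $V$.
2. While there is an unfinished piece $W$, perform a *step*:
   * Test the statement at the pointer.
   * If it has order $k$, also test a uniformly random statement of order $k$ inside $W$.
   * If an independence was found, split along it, preferring the random one. Otherwise advance the pointer.
3. Choose a maximal set $\Sigma$ of pairwise marginally independent unmarked nodes.
4. Run Algorithm 1 with $\Sigma$.

In the example of Section 4.1, the only split produces the pieces $\{a,b\}$ and $\{a,c\}$ and marks $d$. Each of $a$, $b$ and $c$ is indeed the only source of some faithful DAG.

### 6.2 Proof of correctness

Fix an edge maximal faithful DAG $D$. The following notion is used only in the analysis.

**Definition 6.1.** *A set $S\subsetneq W$ is a* top *of $W$ if every node of $W\setminus S$ has all its parents in $W$ and is a descendant of some node with parent set $S$.*

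A top precedes the rest of its piece. The piece $V$ has top $\emptyset$.

**Lemma 6.1.** *Let $W$ have top $S$ and be split along $x\perp y\mid Z$. Assume that $|S|\le|Z|$ and that no independence of order less than $|Z|$ lies inside $W$. Then one new piece, the* upper piece, *has top $S$ and contains every node of $W$ which precedes a node of $Z$. All other new pieces have top $Z$.*

*Proof.* Let $v_1,\dots,v_q$ be the nodes of $W\setminus S$ with parent set $Z$. Each of them forms a class. Call $w\in W\setminus Z$ *upper* if $R_Z(w)$ contains some other root. Let $v_0$ be the first node of $W\setminus Z$.

We claim that upper nodes are pairwise dependent given $Z$. Moreover, if an upper node exists, then $v_0$ is upper and descends from none of $v_1,\dots,v_q$.

Consider a $Z$-free path from such another root $r$ to $w$. If the path does not lie in $W\setminus S$, it meets $S\setminus Z$. If it does, then $\mathrm{Pa}(r)\subsetneq Z$. In that case every node of $W$ preceding $r$ is a parent of $r$, since otherwise there would be an independence of smaller order inside $W$. Hence $r=v_0$ and $S\subseteq Z$.

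For $S\subseteq Z$ the claim follows, because all upper nodes have the root $v_0$. For $S\not\subseteq Z$, all upper nodes are reached by $Z$-free paths from $S\setminus Z$, and $v_0\in S$ precedes $v_1,\dots,v_q$. Any two nodes of $S\setminus Z$ are dependent given $Z\cap S$, since $|Z\cap S|<|Z|$. By (S4) with $A=\mathrm{An}(S)$, they are dependent given $Z$. Lemma 4.1 now gives the claim.

Let $\lambda(w)$ contain each $l\ge1$ with $w\in\mathrm{De}(v_l)$, and let it contain $0$ if $w$ is upper. Two nodes of $W\setminus Z$ are dependent given $Z$ iff their sets $\lambda$ intersect. Also, $\lambda(v_l)=\{l\}$ for every index $l$ which occurs. By maximality, the sets $\lambda(x_i)$ partition the occurring indices, and
$$X_i=\{w\in W\setminus Z:\lambda(w)\subseteq\lambda(x_i)\}.$$

Choose as upper piece the one with $0\in\lambda(x_i)$, or any piece if $0$ does not occur. A node of $W\setminus Z$ which lies in $S$ or precedes a node of $Z$ has $\lambda=\{0\}$, so it lies in the upper piece. In particular, this piece contains $S$ and the parents of all nodes in $Z\setminus S$.

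The sets $\lambda$ grow along edges. Hence the parents of a node in $X_i\setminus S$ lie in $Z\cup X_i$. Finally, outside the upper piece every node of $X_i$ descends from one of $v_1,\dots,v_q$. □

All statements which lie inside a piece and before its pointer are dependences. So Lemma 6.1 applies to every split by induction, and every piece has a top with at most $k$ nodes. The sets $W\setminus S$ of the new pieces are disjoint nonempty subsets of that of the old piece. Consequently,
$$\sum_{\text{splits}}(m-1)<n.\tag{2}$$

The next lemma shows that a missing edge can be detected inside a piece.

**Lemma 6.2.** *Let $W$ have top $S$, and let $a\in W$ and $b\in W\setminus S$ be distinct with $a\to b\notin G_{\rm ep}$. Then there is an independence $y\perp b\mid Y$ inside $W$ with $a\in\mathrm{Bd}_Y(y)$.*

*Proof.* Take $r$ and $Z$ from Lemma 4.2. Let $y$ be the first node in $W$ on a $Z$-free path from $r$ to $a$, and put $Y=Z\cap W$. Then $a\in\mathrm{Bd}_Y(y)$, and $y=r$ or $y\in S$.

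We have $\mathrm{An}(W)=W\cup\mathrm{An}(S)$ and $\mathrm{An}(S)\subseteq\mathrm{An}(b)$. Therefore $\mathrm{An}(\{r,b\}\cup Z)=\mathrm{An}(\{y,b\}\cup Y)$. Let $H$ be the moral graph of this set. In $H$, the set $Z$ separates $r$ from $b$, and the path from $r$ to $y$ avoids $Z$. So $Z$ separates $y$ from $b$.

By Definition 6.1, $S$ is a clique of $H$, and no edge of $H$ joins $W\setminus S$ to a node outside $W$. A path from $y$ to $b$ avoiding $Y$ could thus be shortened to one within $W$, which would avoid $Z$. Hence $y\perp b\mid Y$ by (S2). □

**Theorem 6.1.** *The set $\Sigma$ is the set of sources of a faithful DAG.*

*Proof.* A node marked in a split along $Z$ has at least two classes in its label. By Lemma 4.1 it is neither a source nor in $\mathrm{An}(Z)$, so all its descendants are marked too. Thus the set $U$ of nodes which are never marked is ancestral and contains all sources.

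We show that $D[U]$ has no v-structure. Let $a$ and $b$ be parents of $c\in U$, where $a$ precedes $b$. We claim that at all times some piece $W$ with top $S$ satisfies $a\in W$ and $b\in W\setminus S$. Consider a split of this piece along $Z$. Neither node is dropped, as both lie in $U$.

1. If $b\in Z$, the upper piece has the required property.
2. If $a\in Z$ and $b\notin Z$, the new piece containing $b$ has it.
3. If $a,b\notin Z$, they lie in the same set $X_i$. Otherwise, for $c\notin Z$, the node $c$ would be marked. For $c\in Z$, the nodes $a$ and $b$ have equal boundaries by Lemma 4.1.

In the end no independence lies inside this piece. By Lemma 6.2, $a\to b\in G_{\rm ep}$, so $a$ and $b$ are adjacent in $D$.

Each connected component of $D[U]$ therefore has one source. Two nodes of $U$ are marginally dependent iff they lie in the same component, so $\Sigma$ contains one node of each. Reorient each component without v-structures so that this node becomes its source. As $U$ is ancestral, the result is a DAG which is Markov equivalent to $D$ and has the sources $\Sigma$. □

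The proof holds for any way of finding independences, provided that each split uses the least order present in its piece and that no independence remains inside a final piece.

### 6.3 The number of tests

Independences inside a piece can be rare. We show that rare independences must then drop many nodes, so that the expected progress per test is constant.

**Theorem 6.2.** *Algorithm 2 always outputs $G$ and takes time $O(n^{k+2})$. Its expected number of tests is $O(n^{k+1}+ns^{k+1})$.*

*Proof.* Correctness follows from Theorems 5.1 and 6.1. By (2), the splits and the choice of $\Sigma$ cost $O(n^2)$ tests and time.

The pieces created by a split of order $j$ share only $j$ nodes, whereas all later statements involve at least $j+2$ nodes. So each statement is passed by at most one pointer. Every step advances a pointer or splits a piece. Hence there are $O(n^{k+2})$ steps, which gives the time bound, and only $O(n^{k+1})$ of them have order less than $k$.

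Now consider the steps of order $k$. Call a piece *large* if it has at least $\tau=8(s+k)$ nodes. A piece with $k+2\le t<\tau$ nodes contains at most $(t-k)\tau^{k+1}$ statements of order $k$ and has at least $t-k$ nodes outside its top. Sum this over the pieces which are the first in their line of descent not to be large. This bounds the steps of order $k$ outside large pieces by
$$O(n\tau^{k+1}).\tag{3}$$

For large pieces we use the potential $\Phi=\sum_W\binom{|W|}{k+1}$. No split increases it, because the new pieces share at most $k$ nodes. Let $W$ be large with $|W|=t$ and with its pointer at order $k$. For an independence $e=(x,y\mid Z)$ inside $W$, put
$$c(e)=|W\cap\mathrm{Bd}_Z(x)\cap\mathrm{Bd}_Z(y)|.$$
A split along $e$ drops these nodes and separates $x$ from $y$. So the new sizes satisfy $t_i\le t-1-c(e)$ and $\sum_i(t_i-k)\le t-k$. Since $k\ge1$,
$$\sum_i\binom{t_i}{k+1}\le\binom{t-1-c(e)}{k}\frac{t-k}{k+1}\le\Big(1-\frac{1+c(e)}{t}\Big)\binom{t}{k+1}.\tag{4}$$

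There are $t'\ge7t/8$ nodes outside the top of $W$. By Corollary 4.1, at least $t'(t'/2-s-k)\ge t^2/4$ pairs of them are not twins. By Lemma 6.2, each such pair consists either of the two ends of some $e$, or of one end and one of the $c(e)$ common nodes. An independence $e$ accounts for at most $1+2c(e)$ pairs. Therefore
$$\sum_e(1+c(e))\ge t^2/8.\tag{5}$$

The number of statements of order $k$ inside $W$ is $\binom tk\binom{t-k}2\le\frac{(k+1)t}{2}\binom t{k+1}$. By (4) and (5), the step decreases $\Phi$ by at least $1/(4(k+1))$ in expectation, whatever happened before. The expected number of such steps is thus at most $4(k+1)\binom n{k+1}$. Adding (3) and the tests of Algorithm 1 completes the proof. □

### 6.4 A deterministic version

Without randomness, we first verify many dependences at every node. This forces later splits to be productive.

**Theorem 6.3.** *A deterministic algorithm computes $G$ with $O(n^{k+1}\sqrt{ns})$ tests.*

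*Proof.* Assume first that $s$ is known, and put $d=\lceil\sqrt{ns}\rceil+2k$. Run Algorithm 2 without random tests at orders below $k$ and in pieces with fewer than $2d$ nodes. As in (3), this costs $O(nd^{k+1}+n^{k+1})=O(dn^{k+1})$ tests.

In any other piece $W$, we *examine* a pair by testing it with all $k$-subsets of $W$, and we split as soon as an independence appears. We also keep a set of auxiliary *arcs* between pairs which were examined without success. New pieces inherit the arcs inside them. Two rules are applied.

1. If some $x$ has fewer than $d$ outgoing arcs, choose $y\ne x$ with fewer than $2d$ incoming arcs and with no arc from $x$. Examine the pair, and add the arc from $x$ to $y$ unless a split occurs.
2. Otherwise choose $s+2k+1$ nodes of $W$ and examine all pairs containing one of them until a split occurs.

In rule 1, the node $y$ exists because more than $|W|/2\ge d$ nodes have fewer than $2d$ incoming arcs. In rule 2, two of the chosen nodes lie outside the top and are not twins, by Theorem 4.1. So a split occurs by Lemma 6.2.

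By (2), the number of drops plus the total size of the final pieces is at most $(k+1)n$. An arc passes to a new piece unless one of its ends is dropped, since its ends cannot lie in different sets $X_i$. Within a piece, each node meets at most $3d$ arcs. Hence rule 1 performs $O(nd)$ examinations.

When rule 2 splits along $x\perp y\mid Z$, both $x$ and $y$ have at least $d-k\ge d/2$ arcs to nodes outside $Z$. Thus at least $d/4$ nodes are dropped, or $|X_1|,|X_2|\ge d/4$. The first case occurs $O(n/d)$ times. The second case is a branching in the tree of all pieces with at least $k+d/4$ nodes. The leaves of this tree have disjoint sets $W\setminus S$ of size at least $d/4$, so it has $O(n/d)$ branchings. Rule 2 therefore performs $O(sn\cdot n/d)=O(nd)$ examinations. Each examination costs $O(n^k)$ tests.

If $s$ is unknown, try the values $1,2,4,\dots$ and restart whenever rule 2 finds no split. The bounds for these runs form a geometric series. □

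## 7 Lower bounds

In this section, $s$ is an upper bound on the undirected clique size which is promised to the algorithm. Recall that the nodes of an undirected clique of $G$ are pairwise twins.

### 7.1 Randomized algorithms

**Theorem 7.1.** *Let $1\le s\le n$. An algorithm which outputs $G$ with probability at least $2/3$ on every instance satisfying the promise needs $\Omega(n^{k+1}+ns^{k+1})$ expected tests on some such instance. The bound $\Omega(n^{k+1})$ holds even if the sources and a topological sorting are given.*

*Proof.* Stop the algorithm after $T$ tests, where $T$ is twelve times its worst expected cost. It still succeeds with probability at least $7/12$. In the following constructions, unused nodes are isolated.

*The first term.* Put $\ell=\lfloor n/4\rfloor$. For $k=1$, take $\ell$ sinks. The parents of each sink are two private sources and an arbitrary subset of $\ell$ shared sources. The labels $L_\emptyset$ of all nodes differ, so there are no twins. We obtain $2^{\ell^2}$ different oracles, and hence $T=\Omega(n^2)$.

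For $k\ge2$, take sources $a_1,\dots,a_\ell$ and nodes $c_1,\dots,c_\ell$, where $c_i$ has all $a_j$ with $j\ne i$ as parents. Add $\ell$ sinks $b$, each with a uniformly random $k$-set $Z_b\subseteq\{c_1,\dots,c_\ell\}$ of parents. Two sinks $b,b'$ are separated by $Z_b$, and any other two nodes have different labels $L_\emptyset$. So there are no twins.

Let $Y$ be small and $Z_b\ne Y$. Consider the classes into which the nodes $c_i\in Y$ merge the roots $a_j\notin Y$. We claim that $R_Y(b)$ meets all of them.

* If $Y$ contains no $c_i$, any two parents of $b$ together have all $a_j$ as parents.
* If $Y$ contains exactly one $c_i$, the only possible classes are $\{a_i\}$ and the rest. A parent of $b$ outside $Y$ has a parent in each of them.
* Otherwise there is only one class, and $b$ has a parent outside $Y$.

So such a sink merges all these classes if it lies in $Y$, and has all of them in its label if it does not. A sink with $Z_b=Y$ forms a class of its own. Thus the answer to $(x,y\mid Y)$ is determined by at most two *probes* of the form "is $Z_b=Y$?", with $b\in\{x,y\}$.

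Fix the random bits of the algorithm, and omit probes of sets which have already been found. A run makes at most $2T$ probes, of which at most $\ell$ are positive. We may assume $2T\ge\ell$, and then there are at most $(2eT/\ell)^\ell$ outputs. On the other hand, all $\binom\ell k^\ell$ choices give different oracles. Hence $T=\Omega\big(\ell\binom\ell k\big)=\Omega(n^{k+1})$.

*The second term.* We may assume $s\ge k+2$. Take $\lfloor n/s\rfloor$ disjoint complete DAGs with $s$ nodes each. Let $(x,y\mid Z)$ be a statement of order $k$ inside one of them. Reorder this component so that it begins with $Z,x,y$, and delete $x\to y$. The only small separator of $x$ and $y$ is now $Z$. So exactly one answer of the oracle changes, and the promise is kept.

On the original instance, each of these $\Omega(ns^{k+1})$ statements must therefore be tested with probability at least $7/12-5/12=1/6$. □

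### 7.2 Deterministic algorithms

**Theorem 7.2.** *Let $k+4\le s\le n$. A deterministic algorithm which outputs $G$ on every instance satisfying the promise needs $\Omega\big(n^{k+1}\sqrt{ns/\log(2n/s)}\big)$ tests in the worst case.*

*Proof.* For a sufficiently small constant $\varepsilon>0$, put
$$h=\Big\lfloor\frac{s-k-2}2\Big\rfloor,\qquad r=2\Big\lceil\log_2\frac{8n}h\Big\rceil,\qquad d=\varepsilon\sqrt{\frac{nh}r},\qquad\theta=\frac{k+1}{16}\binom{\lceil n/2\rceil}{k+1}.$$
We describe an adversary which answers up to $T=dn^{k+1}$ tests and leaves two different valid oracles possible. This suffices, as $h=\Theta(s)$ and $r=\Theta(\log(2n/s))$.

The adversary keeps an ancestral set $C$, the *core*, which is initially $V$. Every node outside $C$ has a fixed parent set of size at least $k$. The adversary also keeps a list of *commitments*, which are statements of order $k$ inside $C$. A DAG on $C$ is *admissible* if it has no independence of order less than $k$ and all commitments are dependences in it. The invariant is that every admissible DAG, together with the fixed parent sets, explains all answers given so far.

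*Answering a test $(x,y\mid Y)$.* A $Y$-root outside $C$ has parent set $Y$ and forms a class. Call $x$ *reached* if there is a $Y$-free path from some $x'\in C\setminus Y$ to $x$ whose other nodes lie outside $C$. For $x\in C$ this means $x'=x$.

1. If $x$ and $y$ share a root outside $C$, answer "dependent".
2. Otherwise, if one of them is not reached, answer "independent".
3. Otherwise answer "dependent". Add the commitment $(x',y'\mid Y)$ unless $x'=y'$ or $|Y\cap C|<k$.

By Lemma 4.1 and (S4), this preserves the invariant. It also shows that, with an admissible core, the whole DAG has no independence of order less than $k$.

The *load* of a node is the number of commitments which have it as an end. A node is *heavy* if its load exceeds $\theta$. As soon as at least $h$ nodes are heavy, the adversary shrinks the core by a *peeling*, after which no node is heavy. So at most $h+1$ nodes are ever heavy at once. We verify below that $|C|\ge n/2$ before every peeling.

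*Preparing a peeling.* Choose $r$ independent uniform pairs $(v_i,Z_i)$, where $Z_i$ is a $k$-subset of $C$ and $v_i\in C\setminus Z_i$. Let $F$ be the set of all nodes involved. A node $x$ is *tied* to $i$ if $(v_i,x\mid Z_i)$ is a commitment. This happens with probability at most $\mathrm{load}(x)/(16\theta)$, independently for each $i$. With positive probability the following conditions hold:

* **(i)** The sets $Z_i\cup\{v_i\}$ are disjoint, all loads in $F$ are at most $\theta/2$, and no commitment lies inside $F$.
* **(ii)** Only $O(rd)$ nodes are tied to some index.
* **(iii)** At most $h$ nodes are *exceptional*, meaning not heavy but tied to more than $r/2$ indices.

Indeed, there are at most $T$ commitments, and $O(d)$ nodes have load above $\theta/2$. So (i) fails with probability $O(r^2/n+r^{k+2}d/n)$. This is $o(1)+O(\varepsilon)$, because $d/n\le4\varepsilon2^{-r/4}$. The expected number of tied nodes is at most $2rT/(16\theta)=O(rd)$. A node is exceptional with probability at most $2^r16^{-r/2}=2^{-r}$, and $n2^{-r}\le h/64$. By Markov's inequality, (ii) and (iii) each fail with probability at most $1/4$. Fix a choice which satisfies all three conditions.

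*The peeling.* Let $X$ consist of the heavy nodes and the tied nodes. By (i), it is disjoint from $F$. Assign to each $x\in X$ a nonempty set $J(x)\subseteq\{1,\dots,r\}$ containing all indices to which $x$ is tied. Heavy and exceptional nodes receive the full set. Every other node has at least $2^{r/2}-2\ge n/h$ choices which are neither empty nor full, so a greedy assignment uses each of these at most $h$ times. Altogether, no set is used more than $2h+1$ times. Put
$$C'=C\setminus(X\cup\{v_1,\dots,v_r\}),\qquad\mathrm{Pa}(v_i)=Z_i,\qquad\mathrm{Pa}(x)=C'\cup\{v_i:i\in J(x)\}\quad(x\in X).$$

Build the new list of commitments by submitting each old one to the answering rule for the core $C'$. Every answer is "dependent". To see this, note that the only end which can fail to be reached is $v_i$ with $Y=Z_i$. Then the other end is tied to $i$ and is a child of $v_i$. So every admissible DAG on $C'$ extends to a previously admissible DAG on $C$, and the invariant is kept.

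An old commitment with an end in $X$ creates no new one, because in rule 3 we can choose $x'=y'$. In any other commitment, each end stays in place or moves from $v_i$ into $Z_i$. By (i), no node is heavy afterwards.

*Size of the core.* Each peeling lowers the total load by more than $h\theta$, and each test raises it by at most two. So there are $O(d/h)$ peelings, each of which removes $O(h+rd)$ nodes. In total these are $O(d+rd^2/h)=O(\varepsilon n)$ nodes, and the core keeps at least $n/2$ nodes.

*Completion.* After the tests, perform one last peeling with $X=C\setminus F$. The core is now $\bigcup_iZ_i$, which has at least $k+2$ nodes, and by (i) no commitment remains. Choose a $k$-subset $S$ of the core, put a complete DAG on it, and make it the parent set of every other core node. This DAG is admissible, since nonadjacent nodes have $k$ common parents. Different choices of $S$ give different oracles.

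It remains to check the promise. Let $Q$ be a set of pairwise twins. If $Q$ lies in the final core, then $|Q|\le k+1$, as $S$ separates any two other core nodes. Otherwise consider the first peeling which removes a node of $Q$. This node lies in $\mathrm{De}(v_i)=\mathrm{Bd}_{Z_i}(v_i)$ for some $i$, and hence so does all of $Q\setminus Z_i$. Since $Q$ was contained in the core before this peeling, $Q\subseteq Z_i\cup\{v_i\}\cup X$.

A node $x\in X$ lies in $\mathrm{Bd}_{Z_j}(v_j)$ iff $j\in J(x)$. So twins in $X$ have the same set $J$. Thus $|Q|\le k+1+2h+1\le s$. □

## 8 Discussion

For every fixed $k\ge1$, the randomized test complexity of the representation is $\Theta(n^{k+1}+ns^{k+1})$. The cost above $n^{k+1}$ comes entirely from finding the sources. If a topological sorting is known, as in [2], the sources are the nodes which are marginally independent of all their predecessors. Algorithm 1 then needs only $O(n^{k+1})$ tests for every DAG.

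Three questions remain open. First, the deterministic bounds differ by a factor $\sqrt{\log(2n/s)}$, and Theorem 7.2 does not cover $s<k+4$. Second, we have not optimized the dependence of the constants on $k$. Third, all results concern an exact oracle, as in [14]. Our algorithms infer most statements instead of testing them, so their behavior under statistical errors needs a separate analysis.
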